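# When Is Noise Sufficiently Grounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JSM-method guards against overfitting by accepting only hypotheses that cover at least two positive examples. We ask whether this rule, or a higher support threshold, rejects labels assigned at random. We take a Poisson number of objects with mean $n\to\infty$, a fixed number $d$ of independent continuous measurements under interordinal scaling, and independent labels that are positive with a fixed probability $p$. For $d=2$, every support threshold has a critical value of $p$ above which noise is accepted and below which it is rejected. For support two this value is $1/4$, and there the probability of acceptance tends to $\exp(-\pi^2/(4\Gamma(3/4)^4))$. For $d\ge3$, no constant threshold rejects noise. The largest support that noise attains has order $\ln\ln n$, and we determine it up to an additive constant.

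## 1 Introduction

A laboratory measures a few quantities on each of many alloy samples and records which samples cracked under stress. A learning program covers the cracked samples by rules. Every rule is correct on the data, and every rule applies to several samples. Later it turns out that the labels had been shuffled. Should the program have noticed?

To make this precise, let $(G,M,I)$ be a formal context [6] whose objects are divided into positive examples $G_+$ and negative examples $G_-$.

**Definition 1.** *The set $G_+$ is **$k$-grounded** if*
$$G_+=\bigcup\{P'\mid P\subseteq M,\ P'\subseteq G_+,\ |P'|\ge k\}.$$
*If $G_+$ is nonempty and 1-grounded, its **support level** $\sigma$ is the largest such $k$.*

For $k=1$ and $k=2$ these are the *grounded* and the *sufficiently grounded* sets of JSM-theory [4], in the form given by Ganter and Kuznetsov [5]. The case $k=2$ is also the condition for a strong feature set to exist. Those authors observe that precise measurements make virtually every set grounded, and they suggest support two, or another threshold, as a remedy. We ask whether virtually every set is sufficiently grounded as well, and how much support it takes to reject random labels. For independent, interordinally scaled measurements, Theorems 1 and 2 treat two scales, and Theorem 3 treats any fixed larger number.

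Fitting random labels is a familiar test of a learning method [13]. In FCA, Vinogradov [12] studied the probability that an accidental similarity survives the counterexamples when the attributes are random and binary. The closest geometric work is on Delaunay graphs of random points with respect to boxes. Chen, Pach, Szegedy and Tardos [2] bounded their independence number in the plane, and showed that every colouring with a bounded number of colours leaves *some* monochromatic rectangle with many points. Jin, Kwan and Lichev [8] sharpened the first result and treated higher dimensions. Groundedness requires such a box around *every* positive example, and so depends on the worst placed one. We know of no earlier results on this question.

## 2 Random Contexts and Witnesses

An object with $d$ measured values is a point of $[0,1]^d$. Interordinal scaling provides the attributes "$x_i\le t$" and "$x_i\ge t$". The nonempty extents are then the nonempty sets $G\cap B$, where $B$ is a closed axis-parallel box [9]. If the points are distinct, every subset of $G$ is grounded.

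**Example.** Consider five objects with two measurements.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ |
|---|---|---|---|---|---|
| first value | .1 | .2 | .3 | .4 | .5 |
| second value | .2 | .5 | .3 | .4 | .1 |
| label | + | − | + | − | + |

The labels alternate along the first scale. Nevertheless $G_+$ is 3-grounded, by the attribute "$x_2\le .3$". If the second value of $g_5$ is changed to $.6$, every box containing $g_5$ and another positive example contains $g_4$, and $\sigma$ drops to 1.

**Definition 2.** *Fix $d$ and $0<p<1$, and put $q=1-p$. **Noise** is the situation in which $G_+$ and $G_-$ are independent Poisson processes on $[0,1]^d$ with intensities $pn$ and $qn$.*

Thus the number of objects is Poisson with mean $n$, and the labels are independent of the measurements. Only the order of the values matters, so the model covers all independent measurements with continuous distributions. For $p=1/2$, the set $G_+$ is a uniformly random subset of $G$. We write **whp** for "with probability tending to 1 as $n\to\infty$". For $d=1$ we have $\sigma=1$ whp, since some positive example lies between two adjacent negative ones.

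Put $L=\ln n$ and $\ell=\ln L$. The **mass** of a region $A$ is $\nu(A)=n\operatorname{vol}(A)$. Positive constants $c,C$ and implied constants may depend on $d$ and $p$, and in Section 3 on $k$.

Let $k\ge2$. A **witness** for a location $x$ is a box that contains $x$, no negative point, and at least $k-1$ positive points other than $x$. Let $u(x)$ be the probability that $x$ has no witness in the cube, and let $Z$ count the positive examples without a witness. Then $G_+$ is $k$-grounded iff $Z=0$. By the Mecke formula [10, Ch. 4],
$$\mathbb EZ=p\int u\,d\nu .$$
With $\rho_i=\min(x_i,1-x_i)$, direct integration gives
$$\nu\{x\mid n\rho_1\cdots\rho_d\le v\}=O(vL^{d-1})\qquad(v\ge 1/n).\tag{1}$$

We use three standard inequalities. The **Harris inequality** says that events preserved by adding negative points and deleting positive points are positively correlated [10, Thm. 20.4]. The same holds for decreasing events of independent labels.

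For the other two, let $X=\sum I_a$ be a finite sum of indicators with a dependency graph: two disjoint families with no edge between them are independent. Put $\mu=\mathbb EX$, $\gamma=\sum_{a\sim b}\mathbb EI_aI_b$ (over ordered pairs) and $\delta=\max_a\sum_{b\sim a}\mathbb EI_b$. **Suen's inequality** [7] and the **Chen–Stein bound** [1] state that
$$\mathbb P(X=0)\le\exp(-\mu+\gamma e^{2\delta}),\tag{2}$$
$$|\mathbb P(X=0)-e^{-\mu}|\le\gamma+\sum_a(\mathbb EI_a)^2+\sum_{a\sim b}\mathbb EI_a\,\mathbb EI_b.\tag{3}$$

Let $A_x$ be the event that $x$ has no witness of mass at most $L^2$. It depends only on the points in
$$H_x=\{y\in[0,1]^d\mid n\textstyle\prod_i|y_i-x_i|\le L^2\},$$
and $h:=\max_x\nu(H_x)=O(L^{d+1})$. For a box $Q$, let $Z_Q$ count the positive $x\in Q$ for which $A_x$ holds.

**Proposition 1.**

1. *With probability $1-n^{-\omega(1)}$, every box of mass greater than $L^2$ has a negative point in its interior. Hence $u(x)\le\mathbb P(A_x)\le u(x)+n^{-\omega(1)}$, and $Z_Q\le Z$ whp.*
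2. *If $A_x$ and $A_y$ both have conditional probability at most $\alpha$ given the points in $H_x\cap H_y$, then $\operatorname{Cov}(A_x,A_y)\le\alpha^2\nu(H_x\cap H_y)$.*
3. *We have*
$$\operatorname{Var}Z_Q\le\mathbb EZ_Q+p^2\iint_{Q^2}\operatorname{Cov}(A_x,A_y)\,d\nu\,d\nu,\qquad \iint_{Q^2}\nu(H_x\cap H_y)\,d\nu\,d\nu\le h^2\nu(Q).$$

*Proof.* 1. Every box contains a dyadic box with at least $4^{-d}$ of its mass. There are at most $(2n)^d$ dyadic boxes of mass at least 1, so the exceptional probability is at most $(2n)^d\exp(-qL^2/4^d)$.

2. The two events are conditionally independent, so their covariance is that of their conditional probabilities. These lie in $[0,\alpha]$ and are constant on the event that $H_x\cap H_y$ contains no point. Each therefore has variance at most $\alpha^2\nu(H_x\cap H_y)$.

3. Inserting a positive point cannot destroy a witness, so the first inequality follows from the Mecke formula. Since $z\in H_x$ iff $x\in H_z$, the second integral equals $\int\nu(H_z\cap Q)^2d\nu(z)\le h\int_Q\nu(H_x)\,d\nu(x)$. ∎

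## 3 Two Scales

Let $d=2$ and fix $k\ge2$. For the moment, consider processes of intensities $p$ and $q$ on the whole plane. Let $f(t)$ be the probability that the origin has no witness inside $[-a,a]\times[-b,b]$, where $ab=e^t$. This depends only on $t$, because the maps $(x,y)\mapsto(sx,y/s)$ preserve area.

**Proposition 2.** *The limit $\lambda=\lambda_k(p)=-\lim_{t\to\infty}t^{-1}\ln f(t)$ exists, and $f(t)\le Ce^{-\lambda t}$ for all real $t$.*

*Proof.* Let $s,t\ge0$. A witness in $[-e^s,e^s]\times[-e^t,e^t]$ has height at most 1, or has width at most 1, or contains one of the four squares of side $1/2$ with a corner at the origin. The last case is excluded if each of these squares contains a negative point. The Harris inequality gives
$$f(s+t)\ge c\,f(s)f(t),\qquad c=(1-e^{-q/4})^4 .$$
So $-\ln(cf(t))$ is subadditive, nonnegative and locally bounded. By Fekete's lemma, its quotient by $t$ converges to its infimum. This proves both claims, the bound being trivial for $t\le0$. ∎

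For $k=2$ the probability can be computed. Take a rectangle with a corner at the origin and with expected number of points $V$. Call one of its points **minimal** if the box spanned by it and the origin contains no other point. Given $m$ points ordered by distance from the vertical axis, the $j$-th is minimal with probability $1/j$, independently of the others [11]. So the probability that no minimal point is positive is
$$\psi(V)=\mathbb E\prod_{j=1}^{m}\Big(1-\frac pj\Big),\qquad m\sim\operatorname{Poisson}(V).$$
The product is at most $(m+1)^{-p}$ and is asymptotic to $m^{-p}/\Gamma(1-p)$. Using Jensen's inequality and $\mathbb E(m+1)^{-1}\le1/V$, we get
$$\psi(V)\le V^{-p},\qquad \psi(V)\sim V^{-p}/\Gamma(1-p)\quad(V\to\infty).\tag{4}$$
For $k=2$, a witness exists iff one of the four quadrants has a positive minimal point. Hence $f(t)=\psi(e^t)^4$ and $\lambda_2(p)=4p$.

**Proposition 3.**

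1. *A rectangle of area $V$ with a corner at the origin contains no witness with probability at most $V^{-p^{k-1}+o(1)}$ as $V\to\infty$. Hence $4p^{k-1}\le\lambda_k(p)\le4p$.*
2. *$\lambda_k(p)$ is strictly increasing in $p$.*
3. *If $q\ge17/(k-1)$, then $\lambda_k(p)<1$.*

*Proof.* 1. We may take the rectangle $[0,t^2e^t]\times[0,1]$. Start with $(a_0,b_0)=(0,1)$, and let $(a_{i+1},b_{i+1})$ be the leftmost negative point of $(a_i,\infty)\times(0,b_i)$. The strips $(a_i,a_{i+1})\times(0,b_i)$ are disjoint, and $[0,a_{i+1})\times[0,b_i)$ contains no negative point. So $k-1$ positive points in one strip yield a witness.

The areas $E_i$ of the strips are exponential with rate $q$, the ratios $b_{i+1}/b_i$ are uniform, and all these variables are independent. The number $N$ of indices with $b_i\ge e^{-t}$ is thus $1+\operatorname{Poisson}(t)$, independently of the areas. For a function $\varphi$ with values in $[0,1]$ it follows that
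$$\mathbb E\prod_{i<N}\varphi(E_i)\le\exp\big(-t(1-\mathbb E\varphi(E_0))\big).\tag{5}$$
These $N$ strips end at the leftmost negative point below height $e^{-t}$. They therefore lie in the rectangle, except with probability $e^{-qt^2}$.

Take $\varphi(E)=\mathbb P(\operatorname{Poisson}(pE)<k-1)$. Then $\mathbb E\varphi(E_0)=1-p^{k-1}$, which gives the first claim. The four quadrants are independent, so $\lambda_k\ge4p^{k-1}$. Also $\lambda_k\le\lambda_2=4p$.

2. Rescaling the plane does not change $\lambda$. Raising $p$ to $p'$ therefore amounts to adding an independent process of positive points of some intensity $\varepsilon>0$.

Let $F$ be the event that the original processes give no witness in $[-t^2e^t,t^2e^t]\times[-1,1]$. Put $\varphi(E)=\mathbb P(\operatorname{Poisson}(\varepsilon E)<k-1)$, and let $\Pi$ be the product of the $\varphi(E_i)$, $i<N$, over all four quadrants. After the addition, there is no witness with probability at most $\mathbb E(1_F\Pi)+4e^{-qt^2}$. For $r>1$, Hölder's inequality gives $\mathbb E(1_F\Pi)\le\mathbb P(F)^{1-1/r}(\mathbb E\Pi^r)^{1/r}$. With (5), this yields
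$$\lambda_k(p')\ge\Big(1-\frac1r\Big)\lambda_k(p)+\frac4r\big(1-\mathbb E\varphi(E_0)^r\big).$$
As $r\to\infty$ we have $\mathbb E\varphi(E_0)^r\to0$. Since $\lambda_k(p)<4$, the right side exceeds $\lambda_k(p)$ for large $r$.

3. Let $t$ be an integer and $j=\lceil(k-1)/4\rceil$. A witness in $[-e^t,e^t]\times[-1,1]$ has at least $j$ positive points in one quadrant, say in its part $[0,a]\times[0,b]$. If $a\le1$, then $[-1,1]^2$ contains a positive point. Otherwise $e^i<a\le e^{i+1}$ for some $0\le i<t$. Scanning upwards, we then meet $j$ positive points above $[0,e^{i+1}]$ before the first negative point above $[0,e^i]$. This has probability
$$\Big(\frac{pe}{pe+q}\Big)^j\le e^{-qj/e}<0.21 .$$
The Harris inequality gives $f(t)\ge e^{-4p}\,0.79^{4t}$, and so $\lambda_k(p)\le-4\ln0.79<1$. ∎

**Theorem 1.** *Let $d=2$. There are constants $1/4=p_2\le p_3\le\cdots$ with*
$$1-\frac{17}{k-1}\le p_k\le4^{-1/(k-1)}$$
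*such that noise is whp $k$-grounded if $p>p_k$, and whp not $k$-grounded if $p<p_k$.*

*Proof.* Put $p_k=\inf\{p\mid\lambda_k(p)>1\}$. Proposition 3 gives the bounds, and shows that $\lambda>1$ for $p>p_k$ and $0<\lambda<1$ for $p<p_k$. The $p_k$ are nondecreasing because $\lambda_{k+1}\le\lambda_k$.

Suppose that $\lambda>1$. Proposition 2 gives $u(x)\le C(n\rho_1\rho_2)^{-\lambda}$. Every $x$ is also a corner of a square of side $1/2$ inside the unit square. So $u(x)\le n^{-2a}$ for large $n$, where $a=p^{k-1}/3$. Use the second bound where $n\rho_1\rho_2\le n^a$ and the first elsewhere. Summing (1) over dyadic values of $v$, we obtain
$$\mathbb EZ=O(Ln^{-a}+Ln^{-a(\lambda-1)})\to0 .$$

Now suppose that $\lambda<1$, and let $Q=[1/4,3/4]^2$. The unit square lies in the square with centre $x$ and half-side 1, so $u(x)\ge f(L)$. Hence $\mathbb EZ_Q\ge n^{1-\lambda-o(1)}$. For $x,y\in Q$ put $\Delta_i=|x_i-y_i|$. We bound the covariance integral of Proposition 1 in two parts.

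If $\Delta_1,\Delta_2\ge n^{-1/5}$, the square with centre $x$ and side $n^{-1/5}$ misses $H_y$, and vice versa. Looking only at witnesses in these squares, we may take $\alpha=O(n^{-3\lambda/5})$ in Proposition 1. These pairs contribute $O(h^2n^{1-6\lambda/5})$.

For the remaining pairs put $\Delta=\max(\Delta_1,\Delta_2)$. There are rectangles with disjoint interiors, centred at $x$ and at $y$, with half-sides $\Delta/2$ and $1/4$. So $\mathbb P(A_x\cap A_y)=O((n\Delta)^{-2\lambda})$. Since $\min(\Delta,n^{-1/5})\le\Delta^\lambda n^{-(1-\lambda)/5}$, these pairs contribute
$$O\Big(n^{2-2\lambda}\int_0^1\min(\Delta,n^{-1/5})\,\Delta^{-2\lambda}\,d\Delta\Big)=O\big(n^{2-2\lambda-(1-\lambda)/5}\big).$$
Both contributions are $o((\mathbb EZ_Q)^2)$. By Chebyshev's inequality, $Z_Q>0$ whp, and hence $Z>0$ whp. ∎

So with two scales, $\sigma$ is whp equal to a constant that depends only on $p$, unless $p$ is one of the $p_k$. Taking $p=1/2$ shows that almost all subsets of $G$ are sufficiently grounded.

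## 4 The Critical Proportion

At $p=1/4$, the outcome of the two-example rule remains random in the limit.

**Theorem 2.** *For $d=2$ and $p=1/4$, the probability that noise is sufficiently grounded tends to*
$$e^{-\kappa}\approx0.335,\qquad\text{where }\ \kappa=\frac{\pi^2}{4\,\Gamma(3/4)^4}.$$

*Proof.* Put $w(x)=(x_1(1-x_1)x_2(1-x_2))^{-1/2}$, so that $\int w\,dx=\pi^2$. Applying (4) to the four quadrants at $x$ gives $nu(x)\le w(x)$ and $nu(x)\to w(x)/\Gamma(3/4)^4$. Hence $\mathbb EZ\to\kappa$.

Let $N(x)$ be the set of objects $y\neq x$ such that the box spanned by $x$ and $y$ contains no third object. A positive $x$ lacks a witness iff $N(x)\subseteq G_-$. Call distinct objects $x,y$ *linked* if $N(x)\cup\{x\}$ meets $N(y)\cup\{y\}$. Given the unlabelled set $G$, this relation is a dependency graph for the summands of $Z$. Put
$$\Lambda=\mathbb E(Z\mid G),\qquad D=\sum_xq^{2|N(x)|},\qquad Y=\sum_{x,y\text{ linked}}q^{|N(x)\cup N(y)|}.$$
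By (3),
$$|\mathbb P(Z=0\mid G)-e^{-\Lambda}|\le D+2Y.$$
The summands for unlinked pairs are conditionally independent, so also
$$\mathbb E\Lambda^2\le\mathbb ED+\mathbb EY+\mathbb EZ(Z-1).$$
It suffices to prove that $\mathbb ED\to0$, $\mathbb EY\to0$ and $\limsup\mathbb EZ(Z-1)\le\kappa^2$, for then $\Lambda\to\kappa$ in probability.

The first claim follows from (4) with $1-q^2=7/16$ in place of $p$, which gives $\mathbb ED=O(n^{-3/4})$.

The other two quantities are integrals over inserted points $x,y$, by the Mecke formula. We first dominate the integrands. Suppose that $\Delta_1\ge\Delta_2$, and cut the unit square by the vertical line halfway between $x$ and $y$. Each part splits into four rectangles with a corner at $x$, respectively $y$. The minimal points of these eight rectangles belong to $N(x)\cup N(y)$. So (4) gives
$$n^2\,\mathbb Eq^{|N(x)\cup N(y)|}\le2w(x)w(y)\Delta_1^{-1}\le2w(x)w(y)(\Delta_1\Delta_2)^{-1/2}.$$
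By symmetry, the last bound holds for all pairs. It also bounds $n^2$ times the probability that neither point has a witness. It is integrable, because $(s(1-s)t(1-t)|s-t|)^{-1/2}$ is integrable on $[0,1]^2$.

It remains to take pointwise limits. Fix interior points $x,y$ with $\Delta_1,\Delta_2>0$. The set $R=H_x\cap H_y$ lies within distance $O(L^2/n)$ of the two points $(x_1,y_2)$ and $(y_1,x_2)$, so $\nu(R)\to0$. Choose small fixed disjoint squares centred at $x$ and at $y$. For large $n$ they miss $H_y$ and $H_x$, respectively.

Outside the exceptional event of Proposition 1, the points $x,y$ can be linked only if $G$ meets $R$. That event is independent of the points in the two squares. Applying (4) in the squares bounds the integrand of $\mathbb EY$ by $O(\nu(R))+o(1)$, which tends to 0.

The same squares allow $\alpha=O(1/n)$ in Proposition 1. Therefore
$$n^2\,\mathbb P(A_x\cap A_y)\le n^2u(x)u(y)+o(1)\to w(x)w(y)/\Gamma(3/4)^8.$$
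Dominated convergence, in its lim sup form, proves both remaining claims. ∎

## 5 Three or More Scales

Fix $d\ge3$ and put
$$k_0=\frac{(d-2)\ln\ln n+\big(2d-2+\frac1{d-1}\big)\ln\ln\ln n}{\ln(1/p)} .$$
We shall show that $\sigma=k_0+O(1)$ whp. Throughout this section $k_0/2\le k\le2k_0$, and all estimates are uniform in $k$. Thus $k=\Theta(\ell)$ and $p^k\ge L^{-O(1)}$. Put
$$\beta=k^{-1/(d-1)},\qquad\tau=k^{2d-2+1/(d-1)}L^{d-2}p^k=\Theta(p^{k-k_0}).$$

The fractional exponent comes from the corners of the cube. An object near the boundary has fewer boxes available, but there are also fewer such objects. These two effects balance in a corner of mass $e^{\beta L}$.

**Proposition 4.** *If $\tau$ is at most a sufficiently small constant, then noise is whp not $k$-grounded.*

*Proof.* Let $Q=[0,r]^d$ have mass $K=e^{\beta L}$. Fix $x\in Q$ and put $m=k-1$. Let $X$ count the $m$-subsets of $G$ that, together with $x$, span a box containing no further object.

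If $x$ has a witness, one of these subsets is entirely positive. Indeed, we can repeatedly remove a point other than $x$ that is extreme in the first coordinate. The Harris inequality for the labels, followed by Jensen's inequality, gives
$$u(x)\ge\mathbb E(1-p^m)^X\ge\exp(-2p^m\,\mathbb EX).\tag{6}$$

Consider the $m$-tuples in $[0,1]$ that, together with $x_i$, span an interval of length in $[a,a+da]$. Their measure is at most $a^{m-1}g(a)\,da$, where
$$g(a)=2m+m^2\min(1,r/a).$$
The first term accounts for $x_i$ being an endpoint. In the other case we choose two extreme points, and the left one ranges over an interval of length at most $\min(a,r)$. Writing $V=na_1\cdots a_d$, the Mecke formula gives
$$\mathbb EX\le\int_{[0,1]^d}\frac{e^{-V}V^m}{m!}\prod_{i=1}^dg(a_i)\frac{da_i}{a_i}.$$

The product of the $g(a_i)$ is at most $3^dm^{2d}$, and it is at most $3^dm^{2d-1}$ if some $a_i>mr$. Pass to logarithmic coordinates. For fixed $V$, the conditions $a_1,\dots,a_d\le b$ define a simplex of measure $(\ln(nb^d/V))_+^{d-1}/(d-1)!$. Moreover $\int_0^\infty e^{-V}V^{m-1}\,dV/m!=1/m$, and the range $V<1$ is negligible. Taking $b=mr$ and $b=1$, and using $\beta^{d-1}=1/k$, we find
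$$\mathbb EX=O\big(m^{2d-1}(\beta L+d\ln m)^{d-1}+m^{2d-2}L^{d-1}\big)=O(k^{2d-2}L^{d-1}).$$

Since $k^{2d-2}L^{d-1}p^k=\tau\beta L$, inequality (6) gives $u(x)\ge K^{-C\tau}\ge K^{-1/3}$ for small $\tau$. Thus $\mathbb EZ_Q\ge pK^{2/3}$. Proposition 1 with $\alpha=1$ gives $\operatorname{Var}Z_Q\le\mathbb EZ_Q+h^2K$. This is $o((\mathbb EZ_Q)^2)$, because $K$ exceeds every power of $L$. So $Z>0$ whp. ∎

For the converse we must find witnesses. A **window** at $x$ is a box inside the cube that has $x$ as its centre (**type 0**) or as the centre of a facet (**type 1**). In the next proof we specify a box by points on its facets, as is done in counting maximal empty boxes [3].

**Proposition 5.** *Let $O$ be a window at $x$ of type $j$ and mass $2^{d-1}k$. Let $O^\circ$ be obtained by shrinking $O$ towards $x$ by the factor $1/2$. With probability at least $c\,k^{2d-1-j}p^k$, there is a witness $B$ with $O^\circ\subseteq B\subseteq O$.*

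*Proof.* The box $O^\circ$ has mass $k/2$, and $2d-j$ of its facets do not contain $x$. For $t\in(1,2)^{2d-j}$, let $B(t)$ be obtained by multiplying the distances of these facets from $x$ by the entries of $t$. Let $V(t)$ be its mass. Pushing a single facet of $O^\circ$ outwards to twice its distance sweeps out a *tube* of mass at least $k/4$.

Choose one negative point in each tube. These points lie on the facets of a unique $B(t)$. Call the choice successful if the interior of $B(t)$ contains no negative point and at least $k$ positive points. A slightly smaller box is then a witness as required.

At most one choice is successful, since each chosen point must be the first negative point in its tube. By the Mecke formula, the probability of success is therefore at least
$$\int\Big(\frac{qk}4\Big)^{2d-j}e^{-qV(t)}\,e^{-pV(t)}\frac{(pV(t))^k}{k!}\,dt .$$
The function $V(t)/k$ is a fixed polynomial with positive partial derivatives, and it increases from $1/2$ to $2^{d-1}$. So $|V(t)-k|\le\sqrt k$ on a set of measure at least $c/\sqrt k$. On this set $e^{-V}V^k/k!\ge c/\sqrt k$, by Stirling's formula. ∎

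A large window contains boxes of many shapes, and we want to treat them as nearly independent trials. The obstacle is that one point very close to $x$ can spoil many of them. For a union bound over all objects, such blocking must have probability $e^{-\theta S}$ with $\theta$ strictly greater than 1, where $e^S$ is the mass of the window. This is where we use $d\ge3$.

**Proposition 6.** *Let $\eta=4^{-d}$, and let $n$ be large. If $x$ has a window of type $j$ and mass at least $e^S$, where $S\ge\sqrt L$, then*
$$u(x)\le\exp\big(-c\,k^{2d-1-j}p^kS^{d-1}\big)+e^{-(1+\eta/10)S}.$$

*Proof.* Shrink the window to a window $W$ of mass $2^{d-1}k\,4^J$, where $J$ is an integer with $J\ln4=S-O(\ln k)$. Note that $J\le L$. Move $x$ to the origin, and let $R_i$ be the maximum of $|y_i|$ on $W$.

A *shape* is a vector $z$ of $d$ nonnegative integers with sum $J$. Scaling the $i$-th coordinate of $W$ by $4^{-z_i}$, for each $i$, gives a window $O_z$ as in Proposition 5. For $y\in W$ put
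$$v_i(y)=\lfloor\log_4(R_i/|y_i|)\rfloor,\qquad D(y)=\sum_iv_i(y)-J.$$
Then $y\in O_z$ iff $v(y)\ge z$ coordinatewise. We call $D(y)$ the *depth* of $y$, and call $y$ *deep* if $D(y)\ge\ell^2$. The locations with a given vector $v$ of depth $D$ have mass at most $2^{d-1}k\,4^{-D}$.

*Step 1: a deep point of depth $D$ lies in $O_z$ for at most a fraction $(1-\eta/2)D/J$ of the shapes.* There are three cases.

- Let $D\le(1-\eta)J$. The fraction is at most
$$\binom{D+d-1}{d-1}\Big/\binom{J+d-1}{d-1}\le\Big(\frac{D+d}J\Big)^2\le(1-\eta+o(1))\frac DJ .$$
- Let $(1-\eta)J<D\le(1+\eta)J$. Some $v_i$ is at most $(2+\eta)J/3<0.7J$. The shapes with $z_i>0.7J$ avoid the point, and they form a fraction $0.3^{d-1}-o(1)\ge4\eta$. Finally, $1-4\eta\le(1-\eta/2)(1-\eta)$.
- Let $D>(1+\eta)J$. The claimed bound then exceeds 1.

*Step 2: the deep points leave many shapes free.* Let $T$ be the sum of the depths of the deep points of $G$ in $W$. The exponential formula for Poisson processes gives
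$$\ln\mathbb E\,4^{(1-\eta/10)T}\le\sum_{D\ge\ell^2}2^{d-1}k\,(J+D+1)^{d-1}4^{-\eta D/10}=o(1).$$
By Markov's inequality,
$$\mathbb P\big(T\ge(1+\eta/4)J\big)\le2\cdot4^{-(1+\eta/8)J}\le e^{-(1+\eta/10)S}.$$
Call $z$ *free* if $O_z$ contains no deep point of $G$. If $T<(1+\eta/4)J$, then by Step 1 the free shapes form a fraction at least $1-(1-\eta/2)(1+\eta/4)\ge\eta/4$. There are then at least $cS^{d-1}$ of them. Condition on any such configuration of deep points.

*Step 3: some free shape yields a witness.* Let $E_z$ be the event of Proposition 5 for $O_z$, evaluated after deleting all deep points. These events are independent of the conditioning. For free $z$, the event $E_z$ provides a true witness.

The deep part of $O_z$ has mass at most $\sum_{D\ge\ell^2}2^{d-1}k(D+1)^{d-1}4^{-D}=L^{-\omega(1)}$. Since $p^k\ge L^{-O(1)}$, we still have $\mathbb P(E_z)\ge c\,k^{2d-1-j}p^k$.

Every point of $O_z\cap O_{z'}$ has depth at least $\|z-z'\|_1/2$. Joining $z$ and $z'$ when $\|z-z'\|_1<2\ell^2$ therefore gives a dependency graph for the $E_z$, with degrees $O(\ell^{2d})$.

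If $z\ne z'$, then $z_i>z'_i$ for some $i$, so at least half of $O_{z'}^\circ$ lies outside $O_z$. The non-deep part of this half has mass at least $k/5$, and $E_{z'}$ requires it to contain no negative point. Consequently
$$\mathbb P(E_{z'})\le e^{-qk/5},\qquad\mathbb P(E_z\cap E_{z'})\le\mathbb P(E_z)\,e^{-qk/5}.$$
As $k=\Theta(\ell)$, we have $\ell^{2d}e^{-qk/5}\to0$. Apply (2) to the free shapes. Then $\delta=o(1)$, $\gamma=o(\mu)$ and $\mu\ge c\,k^{2d-1-j}p^kS^{d-1}$. So none of these events occurs with probability at most $e^{-\mu/2}$. ∎

**Theorem 3.** *For fixed $d\ge3$ and $0<p<1$, there is a constant $C$ such that the support level of noise satisfies, whp,*
$$\left|\,\sigma-\frac{(d-2)\ln\ln n+\big(2d-2+\frac1{d-1}\big)\ln\ln\ln n}{\ln(1/p)}\,\right|\le C .$$

*Proof.* Recall that $\tau=\Theta(p^{k-k_0})$. Proposition 4 gives the upper bound on $\sigma$. For the lower bound it suffices to show that $\int u\,d\nu\to0$ when $\tau$ is at least a large constant. Put $s=s(x)=\ln(n\rho_1\cdots\rho_d)$, and note that $\beta L\ge\sqrt L$ for large $n$. We divide the cube into three regions.

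The region $s\le-d\ell$ has mass $O(1/L)$, by (1).

In the region $-d\ell<s\le\beta L$, the smallest $\rho_i$ is at most $n^{-1/(2d)}$. Take the window of type 1 that extends a distance $1/2$ into the cube in this direction and has half-sides $\rho_{i'}$ in the other directions. Its mass is at least $e^s/\rho_i\ge n^{1/(3d)}$. Proposition 6 gives
$$u(x)\le e^{-c\tau\beta L}+n^{-1/(3d)}\le2e^{-2\beta L}.$$
By (1), this region contributes $O(L^{d-1}e^{-\beta L})\to0$.

In the region $s>\beta L$, take the window of type 0 with half-sides $\rho_i$, and let $S=s$. Here
$$k^{2d-1}p^ks^{d-1}\ge k^{2d-1}p^k(\beta L)^{d-2}s=\tau s,$$
so $u(x)\le2e^{-(1+\eta/10)s}$. Summing (1) over unit intervals of $s$ bounds the contribution by $O(L^{d-1}e^{-\eta\beta L/10})\to0$. ∎

## 6 Conclusion

For independent, interordinally scaled measurements, the two-example rule rejects random labels whp only if there is a single scale, or if there are two scales and $p<1/4$. With two scales, a larger constant threshold always suffices, and its order is $1/(1-p)$ as $p\to1$. With three or more scales, the threshold must grow like $\ln\ln n$, and Theorem 3 gives it up to an additive constant.

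These results are asymptotic and concern a fixed number of scales. We have not determined $p_k$ for any $k\ge3$, nor shown that these constants are distinct. We also leave open how far the scales can be coarsened before noise ceases to be sufficiently grounded, that is, the size of its smallest strong feature set.
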